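# Exact Asymptotics of MultiView ICA and Infomax at Small Source-to-Sample Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-based group ICA is usually justified by a theory in which the number of sources $k$ is fixed and the number of samples $n$ grows. In neuroimaging, $k/n$ is often not negligible. We determine the exact limit of the global minimizer of the MultiView ICA cost when $k/n$ tends to a sufficiently small positive constant. The number of subjects is fixed, the sources share a Gaussian scale mixture law with exponential tails, such as the Laplace law, and the nonlinearity is of $\log\cosh$ type. Infomax is the case of one subject.

Although the unmixing is linear, the fitted shared response is a *nonlinear* shrinkage of the true response plus Gaussian noise. The shrinkage is absent on new data. The three parameters of the limit solve a system that couples a scalar model to a Gaussian matrix model, and the system is explicit for Infomax. With two or more noisy subjects, the parameters can be estimated without knowing the source density, which gives intervals for the shared response with asymptotically exact average coverage. The proof uses a calculus for iterations that alternate entrywise nonlinearities and matrix operations.

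## 1 Introduction

Group studies aim to extract the brain responses that subjects share and to say how accurate the extraction is. Richard et al. [1] proposed MultiView ICA for this purpose. Placing the noise on the sources gives their model a closed-form likelihood, and they present the guarantees of maximum likelihood as an advantage over two-step group ICA. They also show that the true unmixing matrices are, up to scale, a stationary point of the population cost under misspecification.

Those guarantees assume a fixed number of sources. A movie experiment may use tens of components and about two thousand time frames, and each subject brings $k^2$ parameters. ICA is known to overlearn when samples are scarce [2]. In regression, classical likelihood theory fails when the dimension is proportional to the sample size, and an exact replacement is available [3, 4, 5].

Two obstacles stand in the way of such a theory for ICA. The cost is not convex. The unknown is also a matrix of growing rank, on which the cost acts both entrywise, through the nonlinearity, and spectrally, through the determinant. Standard message passing analyses treat a bounded number of unknown vectors and do not cover this case.

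**Contribution** In section 2, we find the limit of the global minimizer when $k/n\to\gamma$, for Gaussian scale mixture sources and $\gamma$ below a positive constant. The description is exact at each such $\gamma$. We make it explicit for Infomax and derive confidence intervals for the shared response. We then state the two tools that remove the obstacles above. Section 3 discusses earlier work.

## 2 MultiView ICA with many sources

**Notation** We write $|W|$ for $|\det W|$. For $k\times n$ matrices, $\langle T,T'\rangle=(kn)^{-1}\operatorname{tr}(TT'^\top)$ and $\|T\|^2=\langle T,T\rangle$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$. Scalar functions act entrywise, and $g$ is a standard normal variable independent of everything else. Limits of random quantities are in probability, and empirical laws converge in the 2-Wasserstein distance. "With high probability" (w.h.p.) means with probability tending to one. *Proofs are in the appendix.*

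### 2.1 Model, cost function and assumptions

We observe $n$ independent samples from $m$ subjects:
$$X^i=A^iY^i,\qquad Y^i=S+N^i\in\mathbb R^{k\times n},\qquad i=1,\dots,m .$$
The matrices $A^i$ are arbitrary and invertible. The entries of $S$ are independent copies of a variable $s$. The entries of the $N^i$ are independent $\mathcal N(0,\nu)$ variables, independent of $S$, with $\nu\ge0$. The cost of [1] is
$$\mathcal L(W)=-\sum_i\log|W^i|+\frac1{2\sigma^2n}\sum_i\|W^iX^i-\tilde S\|_F^2+\frac1n\sum_{j,t}f(\tilde S_{jt}),\qquad \tilde S=\frac1m\sum_iW^iX^i. \tag{1}$$
The hyperparameters $\sigma$ and $f$ need not match the data. We make three assumptions.

* **(A1)** $s=\sqrt V g$, where $V\ge0$ is not constant, $\mathbb EV=1$, and $\mathbb Ee^{cV}<\infty$ for some $c>0$.
* **(A2)** $f$ is even, $f(0)=0$ and $f'$ is bounded. The function $f''$ is positive, Lipschitz and strictly decreasing on $[0,\infty)$. If $m\ge2$, then $\sigma^2f''(0)<m$.
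* **(A3)** $m,\nu,\sigma,f$ and the law of $s$ are fixed, and $k/n\to\gamma\in(0,\gamma_0)$. Here $\gamma_0>0$ is a sufficiently small constant depending on these fixed objects.

Laplace sources satisfy (A1). The defaults $f=\log\cosh$ and $\sigma=1$ of [1] satisfy (A2) for every $m$.

Let $\bar Y=m^{-1}\sum_iY^i$. Its entries are copies of $\bar y=s+\mathcal N(0,\nu/m)$, which has variance $\omega=1+\nu/m$. The population scale $a_0$ is the minimizer of the strictly convex function
$$F_0(a)=-m\log a+\frac{(m-1)\nu a^2}{2\sigma^2}+\mathbb Ef(a\bar y),\qquad a>0 .$$
Put $\tau_0=\mathbb Ef''(a_0\bar y)$, and define the $m\times m$ matrices
$$\Sigma_{ii'}=1+\nu\delta_{ii'},\qquad \Lambda_{ii'}(\tau)=\frac{\delta_{ii'}-1/m}{\sigma^2}+\frac{\tau}{m^2},\qquad \Gamma_{ii'}=\Lambda_{ii'}(\tau_0)\,\Sigma_{ii'} .$$

### 2.2 The limit of the global minimizer

The limit is described by two simpler models.

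**The scalar model** Given $a>0$ and $b,\lambda\ge0$, define $z$ by
$$\boxed{z+\lambda f'(z)=a\bar y+bg} \tag{2}$$
and set
$$\tau=\frac{\mathbb E[f''(z)/(1+\lambda f''(z))]}{\mathbb E[1/(1+\lambda f''(z))]},\qquad \zeta=\tau z-f'(z),\qquad u=\frac{\mathbb E\zeta\bar y}{\omega},\qquad v=\sqrt{\mathbb E\zeta^2-u^2\omega}. \tag{3}$$

**The Gaussian matrix model** Take $A^i=I$ and standard Gaussian sources. Let $\Xi$ be an independent standard Gaussian $k\times n$ matrix, and put $B=u\bar Y+v\Xi$. Let $Q$ be the cost (1) with $f(\tilde S_{jt})$ replaced by $\frac\tau2\tilde S_{jt}^2-B_{jt}\tilde S_{jt}$. Let $T$ be the value of $\tilde S$ at the minimizer of $Q$, and define
$$\alpha=\lim\frac{\langle T,\bar Y\rangle}{\omega},\qquad \beta=\lim\frac{\langle T,\Xi\rangle}{v},\qquad \mu=\lim\|T-\alpha\bar Y-\beta v\Xi\| . \tag{4}$$
For the parameters used below, the minimizer is w.h.p. unique and these limits exist. As functions of $(\tau,u,v)$, they involve neither $f$ nor the source law.

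We require the two models to have the same second moments. This amounts to
$$\boxed{(a+\lambda u,\ \lambda,\ b)=(1+\lambda\tau)\,(\alpha,\ \beta,\ \mu)} \tag{5}$$

**Theorem 1 (Exact limit of MultiView ICA).** *Assume (A1)–(A3). The system (5) has exactly one solution in a neighbourhood of $(a_0,0,0)$ that does not depend on $\gamma$. For this solution, $b^2$ and $\lambda$ are positive and of exact order $\gamma$, with*
$$\lambda=\frac{\gamma}{m^2}\operatorname{tr}\big[\Sigma\,\Gamma(\Gamma^2-a_0^{-4}I)^{-1}\big]+O(\gamma^{3/2}). \tag{6}$$
*W.h.p. $\mathcal L$ has a global minimizer. For any choice $\hat W$ of one, there is a signed permutation matrix $P$ with the following properties, where $W^i=P\hat W^iA^i$.*

1. *The empirical law of the $kn$ triples $(S_{jt},\bar Y_{jt},(P\tilde S)_{jt})$ converges to the law of $(s,\bar y,z)$.*
2. *The quantities $k^{-1}\operatorname{tr}W^i$, $k^{-1}\operatorname{tr}(W^iW^{i'\top})$ and $\langle W^iY^i,W^{i'}Y^{i'}\rangle$, and the empirical law of the singular values of $W^i$, have the same limits as in the Gaussian matrix model.*
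3. *Apply the matrices $P\hat W^i$ to $n$ new samples and average over subjects. The empirical law of the corresponding triples converges to that of $(s,\bar y,\alpha'\bar y+\mu'g)$, where*
$$\alpha'=\lim k^{-1}\operatorname{tr}W^1,\qquad \mu'^2=m^{-2}\sum_{i,i'}\Sigma_{ii'}\lim k^{-1}\operatorname{tr}(W^iW^{i'\top})-\alpha'^2\omega .$$

Equation (2) says that $z$ is the proximal map of $\lambda f$ applied to $a\bar y+bg$. This map shrinks small values proportionally more than large ones. Comparing parts 1 and 3 therefore gives an exact description of overlearning: the fit imposes a sparsifying distortion on the training data and none on held-out data. Part 2 gives the unmixing error and the fitted inter-subject correlation.

Some bound on $\gamma$ is needed. When $k=n$ and the $X^i$ are invertible, the cost as a function of the matrices $W^iX^i$ depends on the data only through an additive constant.

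### 2.3 A closed form for Infomax

For one subject, $\bar y$ is itself a Gaussian scale mixture, so after rescaling we may take $\nu=0$. Let $\chi$ follow the Marchenko–Pastur law with ratio $\gamma$ and mean one. Let $\varrho_{u,v}$ be the free convolution of the symmetric law of $\pm u\sqrt\chi$ with the semicircle law of variance $\gamma v^2$. Put
$$\Psi(\tau,u,v)=\int\min_{w>0}\Big(\frac{\tau w^2}{2}-|x|w-\log w\Big)\,d\varrho_{u,v}(x).$$

**Proposition 2.** *In the setting of Theorem 1 with $m=1$ and $\nu=0$,*
$$\alpha=-\partial_u\Psi,\qquad \beta=-v^{-1}\partial_v\Psi,\qquad \mu^2=2\partial_\tau\Psi-\alpha^2-\beta^2v^2 .$$

### 2.4 Confidence intervals without the source density

By (2), adding $\lambda f'(\tilde S)$ to $\tilde S$ undoes the shrinkage and leaves a Gaussian error. The parameters needed for this correction can be read from the fit.

Let $m\ge2$ and $\nu>0$. Let $\Pi$ be the orthogonal projector onto the span of the rows of all the $X^i$, and $\Pi_1$ the projector onto the row space of $X^1$. For a trial value $\ell$ of $\lambda$, compute $\hat\tau$ from (3) by averaging over the entries of $\tilde S$, and put $\hat B=\hat\tau\tilde S-f'(\tilde S)$. Define $\hat v,\hat u,\hat\nu>0$, with $\hat\omega=1+\hat\nu/m$, by
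$$\hat v^2=\frac{\|\hat B(I-\Pi)\|^2}{1-m\gamma},\qquad \hat u^2\hat\omega=\|\hat B\|^2-\hat v^2,\qquad \frac{\hat u^2\hat\omega^2}{1+\hat\nu}=\|\hat B\|^2-\frac{\|\hat B(I-\Pi_1)\|^2}{1-\gamma}. \tag{7}$$
Let $\hat\alpha,\hat\beta,\hat\mu$ be the functions (4) at these parameters. Choose $\hat\lambda\in[0,\sqrt\gamma]$ to solve $\ell=(1+\ell\hat\tau)\hat\beta$, and obtain $\hat a,\hat b$ from the other two equations of (5).

**Proposition 3.** *Assume (A1)–(A3), $m\ge2$ and $\nu>0$. W.h.p. these estimates are uniquely defined, and $(\hat a,\hat b,\hat\lambda,\hat\nu)\to(a,b,\lambda,\nu)$. For each $q>0$, the fraction of pairs $(j,t)$ such that*
$$\Big|\frac{\tilde S_{jt}+\hat\lambda f'(\tilde S_{jt})}{\hat a}-(P^{-1}S)_{jt}\Big|\le q\sqrt{\frac{\hat\nu}{m}+\frac{\hat b^2}{\hat a^2}}$$
*converges to $\mathbb P(|g|\le q)$.*

The first term under the root comes from individual variability. The second is the cost of learning the unmixing matrices.

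### 2.5 The two tools

The first tool deals with non-convexity. Near the truth, a small gradient certifies closeness to the *global* minimizer. Take $A^i=I$, and let
$$\mathcal K=\{W:\ \|W^i-a_0I\|_{op}\le\rho\ \text{ for all } i\}.$$

**Proposition 4 (Global optimality).** *Assume (A1)–(A3). There are constants $\rho,C>0$ such that w.h.p. the following holds. The cost has a global minimizer, and for every global minimizer $\hat W$ and every $W_\circ\in\mathcal K$, some signed permutation $P$ satisfies*
$$\sum_i\|P\hat W^i-W_\circ^i\|_F^2\le C\sum_i\|\nabla_i\mathcal L(W_\circ)\|_F^2 .$$

The second tool constructs a point with small gradient whose law is known. It identifies two classes of random matrices. Type I matrices behave like Gaussian matrices under matrix operations, and type II matrices do so under entrywise operations. Each operation, once its linear part is removed, produces the other type.

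**Proposition 5 (Two Gaussian equivalences).** *Let the $\xi_{jt}$ be independent copies of a centred random vector $\xi$ with an exponential moment, and let $k/n\to\gamma\in(0,\infty)$. Appendix C defines two vector spaces of sequences of random $k\times n$ matrices, called type I and type II. Each is the closure, for approximation in $\|\cdot\|$ w.h.p., of a subspace of "finite" elements. They have the following properties.*

*(a) The coordinates of $\xi$ form matrices of type I, and some matrix of type II has a nonzero limiting norm. All inner products converge to constants, which are zero between different types.*

*(b) If $M$ has type II and $\|M\|\to\mu$, the empirical law of $(\xi_{jt},M_{jt})$ converges to that of $(\xi,\mu g)$. If $h$ is Lipschitz and $h(\xi,\mu g)$ is orthogonal to $1$ and $g$, then $h(\xi,M)$ has type I.*

*(c) Let $E_1,\dots,E_p$ be finite of type I. Each product $n^{-r}E_{i_1}E_{i_2}^\top\cdots E_{i_{2r+1}}$ is a linear combination of the $E_i$ plus a matrix of type II. The traces $k^{-1}\operatorname{tr}(n^{-r}E_{i_1}E_{i_2}^\top\cdots E_{i_{2r}}^\top)$ have the same limits as for centred Gaussian matrices, independent across positions, with entry covariances $\lim\langle E_i,E_{i'}\rangle$.*

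This proposition does not require $\gamma$ to be small.

## 3 Related Work

**Likelihood theory for ICA** Efficiency with a fixed number of sources is treated in [6, 7]. Richard et al. [1] study stationarity and local stability of the population cost, and [8] allows unequal noise levels. Auddy and Yuan [9] show that $n\gtrsim k$ samples suffice for a specially built estimator, whereas maximizing sample kurtosis fails for $n\ll k^2$. Their distributional results concern $n\gtrsim k^2$. We know of no earlier exact law for the Infomax or MultiView ICA optimum with all $k$ sources estimated and $n$ proportional to $k$.

**High-dimensional limits of ICA** Urbanczik [10] gives a replica analysis of the search for one non-Gaussian direction. Ricci et al. [11] study FastICA and stochastic gradient descent for one direction, and Genc et al. [12] derive limiting equations for online learning of several components. The difficulty of matrix factorization at extensive rank is discussed in [13].

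**High-dimensional M-estimation** Proximal equations like (2) appear in regression [3, 4, 5], and Bellec [14] estimates their parameters from observables. We follow [4, 5] in approaching an estimator by an iteration whose law can be tracked. System (5) is a form of expectation consistency [15], and our iteration is modelled on vector approximate message passing [16]. The analysis in [16] relies on an orthogonally invariant design. Here the same non-Gaussian data enter both halves of the iteration.

**Diagrams and Gaussian equivalence** We use the graph matrices of [17], in the spirit of the calculus that Jones and Pesenti [18] develop for vector iterations. Gaussian equivalence for an entrywise function of a matrix product is known from [19, 20]. Proposition 5 allows the two operations to be alternated any fixed number of times on the same data. The concavity in squared coefficients used for Proposition 4 is a known property of Gaussian scale mixtures [21].

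## 4 Conclusion

For Gaussian scale mixture sources and small positive $k/n$, the MultiView ICA optimum has an exact limit governed by three scalars. It differs from the classical picture by a nonlinear shrinkage, which can be estimated and removed.

The result has limits. The constant $\gamma_0$ is not explicit and may depend on $m$, and we do not locate the ratio at which separation breaks down. For $m\ge2$, the functions (4) come from a convergent iteration on Gaussian matrices, with no closed form. We also do not prove that an efficient algorithm finds the optimum from an uninformed start. The low-degree bound in [9] suggests that this is hard at this scaling.

# APPENDIX

## A Conventions

Replacing $W^i$ by $W^iA^i$ changes the cost by a constant, so we take $A^i=I$. Constants $c,C>0$ depend only on the objects fixed in (A3).

Put $\hat\Sigma^{ii'}=Y^iY^{i'\top}/n$. For a $k\times n$ matrix with i.i.d. standardized entries and a finite fourth moment, the extreme singular values divided by $\sqrt n$ tend to $1\pm\sqrt\gamma$ [22]. Apply this to $S$ and to the stacked noise. The cross terms are Gaussian conditionally on $S$. We obtain, w.h.p.,
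$$\|\hat\Sigma^{ii'}-\Sigma_{ii'}I\|_{op}\le C\sqrt\gamma,\qquad \|Y^i\|_{op}\le C\sqrt n . \tag{8}$$

## B Proof of Prop. 4

### B.1 The cost of one row

Let $w=(w^1,\dots,w^m)\in(\mathbb R^k)^m$. For a sample $(y^1,\dots,y^m)$, put $z_w=m^{-1}\sum_iw^i\cdot y^i$. Let $R(w)$ be the sample average of
$$\frac1{2\sigma^2}\sum_i(w^i\cdot y^i-z_w)^2+f(z_w).$$
Then $\mathcal L(W)=-\sum_i\log|W^i|+\sum_jR(w_j)$, where $w_j$ collects the $j$-th rows. Define
$$F(w)=-\sum_i\log\|w^i\|+\mathbb ER(w),\qquad \mathcal A=\{\pm a_0\mathbf e_l:\ l\le k\},\qquad \mathbf e_l=(e_l,\dots,e_l).$$

**Lemma 6.** *$F=F_0(a_0)$ on $\mathcal A$, and $F(w)\ge F_0(a_0)+c\min\{1,\operatorname{dist}(w,\mathcal A)^2\}$. Also, $\mathbb ER(w)\to\infty$ as $\|w\|\to\infty$, uniformly in $k$.*

*Proof.* Put $\bar w=m^{-1}\sum_iw^i$, $r^2=m^{-1}\sum_i\|w^i\|^2$, $x=\|\bar w\|^2$ and $\eta=\nu r^2/m$. Write $\bar w_l^2=xp_l$ with $p$ a probability vector.

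The function $\phi(t)=\mathbb Ef(\sqrt tg)$ has derivative $\frac12\mathbb Ef''(\sqrt tg)$. It is therefore strictly concave, with $\phi'\le f''(0)/2$. Given the source variances $V_l$, the variable $z_w$ is Gaussian with variance $x\sum_lp_lV_l+\eta$. Moreover,
$$\sum_i\mathbb E(w^i\cdot y^i-z_w)^2=m(r^2-x)+(m-1)\nu r^2 .$$
It follows that
$$\mathbb ER(w)\ge F_0(r)+m\log r+\tfrac12\big(m/\sigma^2-f''(0)\big)(r^2-x)+J(p),$$
with equality on $\mathcal A$, where
$$J(p)=\mathbb E\phi\Big(x\sum_lp_lV_l+\eta\Big)-\mathbb E\phi(xV+\eta).$$
Here $r^2-x=m^{-1}\sum_i\|w^i-\bar w\|^2$, which is zero if $m=1$.

The function $J$ is concave and symmetric, and vanishes at the vertices of the simplex. Thus $J\ge0$, and the last claim follows.

Let $J_*=J(\frac12,\frac12,0,\dots)$. Since $V$ is not constant, $J_*\ge c$ when $x$ and $r^2$ are near $a_0^2$. If $\max p\le\frac12$, then $p$ is a convex combination of permutations of $(\frac12,\frac12,0,\dots)$, so $J(p)\ge J_*$. If $p_1>\frac12$, then $p=(2p_1-1)e_1+2(1-p_1)p'$ with $\max p'=\frac12$. In both cases $J(p)\ge J_*(1-\max p)$.

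Finally, $\sum_i\log\|w^i\|\le m\log r$ and $F_0(r)-F_0(a_0)\ge c\min\{1,(r-a_0)^2\}$. When $r$ and $\sqrt x$ are near $a_0$,
$$\operatorname{dist}(w,\mathcal A)^2\le C\big[(r-a_0)^2+(r^2-x)+1-\max p\big].$$
These bounds prove the lemma. ∎

In particular, $\nabla^2F\succeq2cI$ on $\mathcal A$. Evaluating the Hessian at $a_0\mathbf e_1$ in the directions $(x_ie_2)_i$ gives
$$\Gamma\succeq(a_0^{-2}+2c)I. \tag{9}$$

### B.2 Uniform estimates

Fix a ball and $\varepsilon>0$. If $\gamma_0$ is small enough, then w.h.p., throughout the ball,
$$|R-\mathbb ER|\le\varepsilon,\qquad \nabla^2R\succeq\nabla^2\mathbb ER-\varepsilon I. \tag{10}$$
For the quadratic part this follows from (8).

For the rest, let $h$ be a fixed Lipschitz function of two variables. For bounded $w,w'$, the variables $h(z_w,z_{w'})$ are uniformly sub-exponential. Bernstein's inequality bounds the probability of a deviation $\varepsilon$ of their sample mean by $2e^{-c_h\varepsilon^2n}$. By (8), the sample mean is Lipschitz in $(w,w')$. A net with $(C_h/\varepsilon)^{2mk}$ points therefore gives a uniform bound when $\gamma_0$ is small.

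Take $h(x,x')=f(x)$ for the first claim. For the second, take $h(x,x')=f''(x)\min\{x'^2,L\}$. The truncation decreases the sample mean and changes the expectation by at most $C/L$, so a large constant $L$ suffices.

Choose $R_0$ so that $\mathbb ER\ge m+2$ on the sphere of radius $R_0$. Since $R$ is convex and $R(0)=0$, (10) gives $R(w)\ge(m+1)\|w\|/R_0$ outside this sphere. Hadamard's inequality then shows that a global minimizer exists. At a minimizer, rescaling row $j$ gives $\nabla R(w_j)\cdot w_j=m$. By convexity $R(w_j)\le m$, and hence $\|w_j\|\le R_0$.

### B.3 Comparison with a global minimizer

Write $W^i=K^iW_\circ^i/a_0$, and let $\kappa_j$ collect the $j$-th rows of the $K^i$. Up to a constant,
$$\mathcal L(W)=\sum_jF_\circ(\kappa_j)+\sum_i\Delta(K^i),$$
where
$$F_\circ(\kappa)=-\sum_i\log\|\kappa^i\|+R\big((\kappa^iW_\circ^i/a_0)_i\big),\qquad \Delta(K)=\sum_j\log\|K_{j\cdot}\|-\log|K|\ge0 .$$
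Both $\Delta$ and its gradient vanish at $a_0I$. Thus the vectors $G_l=\nabla F_\circ(a_0\mathbf e_l)$ satisfy $\sum_l\|G_l\|^2\le C\sum_i\|\nabla_i\mathcal L(W_\circ)\|_F^2$.

The Hessian of $\mathbb ER$ is bounded and Lipschitz, uniformly in $k$. Choose a small $\delta\le a_0/5$, then $\varepsilon\ll c\delta^2$, then $\rho$ and $\gamma_0$. By (10), uniformly in $W_\circ\in\mathcal K$, we have $|F_\circ-F|\le2\varepsilon$ for $\|\kappa\|\le2R_0$. Also, $F_\circ$ is $c$-strongly convex on each $\delta$-ball centred in $\mathcal A$.

Now take $W=\hat W$. For each $l$ such that some row lies within $\delta$ of $\pm a_0\mathbf e_l$, select one such row, and let $d_l$ be its distance. Let $q$ be the number of unselected rows. It is also the number of indices $l$ without a selected row, and we pair these rows and indices arbitrarily. We compare the cost of each row with that of its index.

* A selected row costs at least $F_\circ(a_0\mathbf e_l)-\|G_l\|d_l+cd_l^2/2$.
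* A row at distance more than $\delta$ from $\mathcal A$ costs at least $F_\circ(a_0\mathbf e_l)+c\delta^2-4\varepsilon$, by Lemma 6.
* Any other row costs at least $F_\circ(a_0\mathbf e_l)-4\varepsilon$ and contributes at least $\log2$ to $\Delta(K^1)$.

For the last point, compute $|K^1|$ by Gram–Schmidt with the selected rows first. The row's distance to the preceding span is at most $2\delta$, which is at most half its norm.

Summing over the rows,
$$0\ge\mathcal L(\hat W)-\mathcal L(W_\circ)\ge\sum_l\big(cd_l^2/2-\|G_l\|d_l\big)+c'q .$$
Hence $\sum_ld_l^2+q\le C\sum_l\|G_l\|^2$. All rows are bounded, so the pairing and the signs of the selected rows define the required $P$. ∎

## C Proof of Prop. 5

### C.1 Diagrams

The exponential moment makes polynomials dense in $L^2(\xi)$. Fix an orthonormal basis of the polynomials that contains $1$.

A *diagram* $G$ is a finite simple bipartite graph whose vertices are marked as rows or columns and whose edges are labelled by nonconstant basis polynomials $h_e$. It has two ordered *terminals*, which may coincide. The other vertices are *internal*, and none of them is isolated. If $G$ has $|G|$ vertices, put
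$$Z_G(x,x')=n^{-(|G|-2)/2}\sum_\varphi\prod_eh_e(\xi_{\varphi(e)}).$$
The sum is over injective maps that send row vertices to row indices, column vertices to column indices, and the terminals to $x,x'$. A single vertex gives $\sqrt nI$. Exchanging the terminals gives a diagram $G^\top$ with matrix $Z_G^\top$.

Two terms of the sum are uncorrelated unless they use the same edges. Thus $\mathbb EZ_G(x,x')^2=O(1)$ when the terminals are distinct. We write $\approx$ for equality up to finitely many diagram matrices whose coefficients tend to zero. For $k\times n$ matrices, such an error tends to zero in $\|\cdot\|$.

Call $G$ *good* if its terminals are distinct and every vertex lies on a simple path between them. A *cut vertex* is an internal vertex lying on all such paths. A *block* is a good diagram without a cut vertex. Every good diagram is a unique concatenation of blocks.

Among $k\times n$ matrices, the finite elements of type I are the linear combinations of blocks. The finite elements of type II are the linear combinations of good diagrams with a cut vertex. The coefficients do not depend on $n$. A sequence has a given type if, for every $\varepsilon>0$, it is w.h.p. within $\varepsilon$ of a finite element of that type.

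For good diagrams $G,H$, let $(G,H)$ be the number of isomorphisms between them, multiplied by $\gamma$ to the power of the number of internal row vertices of $G$. Isomorphisms preserve marks, labels and terminals.

**Expansion of products** For the entrywise product $Z_G\circ Z_H$, glue both pairs of terminals. For the matrix product $Z_GZ_H/\sqrt n$, glue the second terminal of $G$ to the first terminal of $H$.

In either case, sum over all further partial matchings between the vertices of $G$ and $H$. Expand the product of the labels on each doubled edge in the basis. The constant term deletes the edge; its coefficient is $1$ for equal labels and $0$ otherwise. Finally, sum out the set $\mathcal I$ of internal vertices that have become isolated.

If $r$ pairs were matched and $|\mathcal I|=q$, the coefficient of the resulting diagram is the product of the label coefficients and
$$n^{(q-r)/2}\big(\gamma^{\#\{\text{row vertices in }\mathcal I\}}+o(1)\big). \tag{11}$$
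Only doubled edges can be deleted. Therefore every vertex of $\mathcal I$, and each of its neighbours, is matched or glued.

### C.2 Entrywise products

Here $\mathcal I$ consists of matched vertices, so $q\le r$. Call the components of a good diagram minus its terminals, together with their attaching edges, its *branches*. Equality $q=r$ holds exactly when whole branches are matched isomorphically and deleted. Each deleted pair of branches $G',H'$ has total weight $(G',H')$.

The leading terms of $Z_G\circ Z_H$ are thus the constant $(G,H)$ and good diagrams. The average of the entries of a good diagram has second moment $O(n^{-2})$, again because only terms with the same edges are correlated. Hence $\langle Z_G,Z_H\rangle\to(G,H)$. A single edge has type I and a path of length three has type II. This proves (a), first for finite elements and then by approximation.

A good diagram with a cut vertex consists of one branch and has no edge between its terminals. Let $M$ be finite of type II, with limiting norm $\mu>0$. Let $M^{[p]}$ be the multilinear gluing of $p$ copies of $M$ at their terminals. The expansion gives
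$$M\circ M^{[p]}\approx M^{[p+1]}+p\mu^2M^{[p-1]} .$$
This is the Hermite recursion. For every basis polynomial $h$, it yields
$$h(\xi)\circ\mu^p\mathrm{He}_p(M/\mu)\approx h(\xi)\circ M^{[p]} . \tag{12}$$
The right side is $1$ if $(h,p)=(1,0)$ and $M$ if $(h,p)=(1,1)$. In all other cases its diagrams have a direct edge or at least two branches, so they are blocks.

Averaging (12) shows that all empirical moments of $(\xi,M)$ converge to those of $(\xi,\mu g)$. This law is determined by its moments. Averages of continuous functions of polynomial growth therefore converge as well.

Now let $h(\xi,\mu g)$ be as in (b). Approximate it in $L^2$ by a polynomial orthogonal to $1$ and $g$. The empirical approximation error converges to the $L^2$ error, and (12) shows that the polynomial gives a matrix of type I. This proves (b) for finite $M$. The general case follows by approximating $M$, rescaling the approximant to limiting norm $\mu$, and using the Lipschitz property. If $\mu=0$, replace $M$ by zero.

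### C.3 Matrix products

Let $G$ be a block with terminals $x,w$, and let $H$ be any diagram with first terminal $w$. If $w\notin\mathcal I$, then $q\le r$. If $w\in\mathcal I$, follow a path in $G$ from $w$ to $x$. It leaves $\mathcal I$ at a matched vertex, so again $q\le r$. All coefficients (11) are thus bounded, and multiplication by $Z_G/\sqrt n$ preserves $\approx$.

Suppose now that $H$ is good and $q=r$. There are two cases.

*Case $w\notin\mathcal I$.* All matched vertices lie in $\mathcal I$. From any matched vertex, $G$ contains a path to $x$ that avoids $w$. Every vertex of this path would then lie in $\mathcal I$, including the terminal $x$, which is impossible. So $r=0$, and the term is the concatenation of $G$ and $H$.

*Case $w\in\mathcal I$.* Exactly one matched vertex lies outside $\mathcal I$. Every path in $G$ from $w$ to $x$ first leaves $\mathcal I$ at this vertex. As $G$ has no cut vertex, this vertex is $x$. All other vertices of $G$ therefore lie in $\mathcal I$, and all edges of $G$ are deleted. The edges of $H$ that meet $\mathcal I$ are exactly their partners. Hence the matching identifies $G^\top$ with the first block of $H$, and what remains is the rest of $H$.

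Write $[H_1,\dots,H_p]$ for the matrix of a concatenation of blocks, with $[\,]=\sqrt nI$. We have shown that
$$n^{-1/2}Z_G[H_1,\dots,H_p]\approx[G,H_1,\dots,H_p]+\gamma_w\,(G^\top,H_1)\,[H_2,\dots,H_p], \tag{13}$$
where $\gamma_w=\gamma$ if $w$ is a row and $\gamma_w=1$ otherwise. The last term is absent for $p=0$.

By multilinearity, (13) holds for finite type I matrices and their transposes. Apply it from right to left to an odd product in (c). The result is a combination of concatenations of odd length, with coefficients that depend only on $\gamma$ and the limiting inner products. Those of length one are the $E_i$, and the others have type II.

Each trace in (c) is the inner product of an odd product with some $E_i$. Its limit therefore depends only on the same data. Gaussian matrices are a special case of the construction, which proves (c). ∎

## D Proof of Theorem 1

### D.1 The Gaussian matrix model

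Let $(\tau_0,u_0,v_0)$ be the value of (3) at $(a_0,0,0)$. We have $v_0>0$, since $f'$ is bounded and nonzero and $\bar y$ has full support. With $D^i=BY^{i\top}/(mn)$,
$$\nabla_iQ=-(W^i)^{-\top}+\sum_{i'}\Lambda_{ii'}(\tau)W^{i'}\hat\Sigma^{i'i}-D^i . \tag{14}$$
Suppose that $\hat\Sigma^{ii'}=\Sigma_{ii'}I$, $D^i=(u\omega/m)I$ and $W^i=xI$. Then $m\nabla_iQ$ is the identity times
$$-m/x+x(m-1)\nu/\sigma^2+(\tau x-u)\omega . \tag{15}$$
This expression increases with $x>0$. Call its root $\alpha_\infty(\tau,u)$. If $(\tau,u)$ comes from $(a,0,0)$, the value of (15) at $x=a$ is $F_0'(a)$. In particular, (14) vanishes at $W^i=a_0I$ for the *base data* $\tau_0$, $\Sigma_{ii'}I$ and $(u_0\omega/m)I$.

The derivative of (14) at this point is $\mathcal HE=\Gamma E+a_0^{-2}E^\top$. Here $\Gamma$ acts on the subject index, and the transpose acts on each $E^i$. By (9),
$$\mathcal H^{-1}E=(\Gamma^2-a_0^{-4}I)^{-1}(\Gamma E-a_0^{-2}E^\top)$$
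is bounded for both the operator and the Frobenius norm.

Decrease $\rho$ if needed, and choose $\rho'\ll\rho$. For data $(\tau,\hat\Sigma,D)$ within $\rho'$ of the base data in operator norm, the map $W\mapsto W-\mathcal H^{-1}\nabla Q(W)$ sends $\mathcal K$ into itself and is a contraction in both norms. Its fixed point $\mathcal W(\tau,\hat\Sigma,D)$ has three properties.

* It is Lipschitz in $(\hat\Sigma,D)$ for both norms, and Lipschitz in $\tau$ for the operator norm.
* It is a uniform limit, in operator norm, of polynomials in the $\hat\Sigma^{ii'}$, $D^i$ and $D^{i\top}$ that do not depend on the dimension. Indeed, one can truncate the iteration and the Neumann series of each inverse.
* It is the unique global minimizer of $Q$.

For the last property, use $\log|I+E|\le\operatorname{tr}E+\|E\|_F^2/2$. With stationarity and (9), it gives
$$Q\big(((I+E^i)\mathcal W^i)_i\big)-Q(\mathcal W)\ge\tfrac12\big[(a_0-\rho)^2(a_0^{-2}+c)-1\big]\sum_i\|E^i\|_F^2,$$
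and the bracket is positive for small $\rho$.

Fix a small neighbourhood $\mathcal V$ of $(\tau_0,u_0,v_0)$. For parameters in $\mathcal V$ and small $\gamma_0$, the Gaussian data lie w.h.p. within $\rho'/2$ of the base data. Polynomial approximation and Proposition 5(c) show that the limits (4) exist. They are continuous by the Lipschitz property. Symmetry between subjects gives $\langle T,Y^i-\bar Y\rangle\to0$.

### D.2 Solving the system

The Lipschitz property gives $\|\mathcal W^i-\alpha_\infty I\|_{op}\le C\sqrt\gamma$. Hence $|\alpha-\alpha_\infty|+\mu\le C\sqrt\gamma$ on $\mathcal V$.

Put $U^i=v\Xi Y^{i\top}/(mn)$, which has operator norm $O(\sqrt\gamma)$. Let $\mathcal W_0$ and $T_0$ be obtained by setting $\Xi=0$. By independence, $\langle T_0,\Xi\rangle\to0$. Therefore
$$\beta v^2=\lim k^{-1}\sum_i\operatorname{tr}\big((\mathcal W^i-\mathcal W_0^i)U^{i\top}\big), \tag{16}$$
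and $|\beta|\le C\gamma$ on $\mathcal V$.

Consider the box
$$|a-a_0|\le L_1\sqrt\gamma,\qquad 0\le\lambda\le L_2\gamma,\qquad 0\le b\le L_2\sqrt\gamma .$$
The parameters (3) are Lipschitz near $(a_0,0,0)$, so on the box they are within $O(\sqrt\gamma)$ of their base values. Subtracting the two stationarity equations gives $\mathcal W-\mathcal W_0=\mathcal H^{-1}U+O(\gamma)$ in operator norm. Also,
$$k^{-1}\operatorname{tr}(U^iU^{i'\top})\to\gamma v^2\Sigma_{ii'}/m^2,\qquad k^{-1}\operatorname{tr}(U^iU^{i'})\to0 .$$
By (16), $\beta$ equals the right side of (6). In particular, $\beta\ge c\gamma$.

Likewise, $T-T_0$ is within $O(\gamma)$ of $T_1=m^{-1}\sum_i(\mathcal H^{-1}U)^iY^i$. By (8), the inequality $\Sigma\succeq\mathbf 1\mathbf 1^\top$ and the two trace limits above, $\|T_1\|^2\ge c\gamma$ w.h.p. Being linear in $\Xi$, the matrix $T_1$ is asymptotically orthogonal to $T_0-\alpha\bar Y$. Thus $\mu^2\ge c\gamma$.

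Now consider the three differences between the left and right sides of (5). The second is negative at $\lambda=0$, and the third is negative at $b=0$. Both are positive on the opposite faces if $L_2$ is large.

The first difference equals $a-\alpha_\infty+O((1+L_2)\sqrt\gamma)$, where $\alpha_\infty$ is evaluated at the parameters of $(a,0,0)$. By (15), $a-\alpha_\infty$ has the sign of $F_0'(a)$ and absolute value at least $c|a-a_0|$. For $L_1$ large, the first difference therefore has opposite signs on the two faces in $a$. The Poincaré–Miranda theorem gives a solution in the box. It satisfies (6) and $b^2\asymp\gamma$.

### D.3 Transfer to non-Gaussian data

Apply Proposition 5 with $\xi_{jt}=(S_{jt},Y^1_{jt},\dots,Y^m_{jt})$. Given a matrix $B$, let $\bar D^i$ be the Frobenius projection of $D^i$ onto the operator-norm ball of radius $\rho'$ around its base value. Put
$$W(B)=\mathcal W(\tau,\hat\Sigma,\bar D),\qquad T(B)=m^{-1}\sum_iW^i(B)Y^i .$$

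**Lemma 7.** *Let $(\tau,u,v)\in\mathcal V$. Let $B$ have type I, with $\langle B,Y^i\rangle\to u\omega$ and $\|B\|^2\to u^2\omega+v^2$. Then $\|D^i-\bar D^i\|_F=o(\sqrt k)$, and the statistics in part 2 of Theorem 1, evaluated at $W(B)$, have their Gaussian limits. Moreover,*
$$T(B)-\alpha\bar Y-\beta(B-u\bar Y)$$
*has type II and limiting norm $\mu$.*

*Proof.* By (8), the matrices $D,\bar D,W(B)$ and $T(B)$ are Lipschitz in $B$ for the normalized Frobenius norms. We may therefore assume that $B$ is finite. A finite approximant can be given exactly the stated inner products: remove its projection on the $Y^i$, rescale it to norm $v>0$, and add $u\bar Y$.

By Proposition 5(c), the singular values of $D^i$ minus its base value have their Gaussian limiting moments. The limiting law is supported in $[0,\rho'/2]$. Hence $D^i-\bar D^i\to0$ in every normalized Schatten norm of finite order. By Hölder's inequality, $\bar D$ can be replaced by $D$ in any fixed polynomial.

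Approximate $\mathcal W$ by polynomials and apply Proposition 5(c). The stated statistics, and the inner products among $T(B)$, $B$ and the $Y^i$, then have their Gaussian limits. In particular, the displayed matrix has limiting norm $\mu$ and is asymptotically orthogonal to $B$ and the $Y^i$.

The same approximation places this matrix within $\varepsilon$ of a type II matrix plus a linear combination of $B$ and the $Y^i$. By orthogonality, the linear combination has limiting norm at most $\varepsilon$. Let $\varepsilon\to0$. ∎

### D.4 An iteration that approaches the minimizer

Fix any solution of (5) in a small fixed neighbourhood of $(a_0,0,0)$, so that $(\tau,u,v)\in\mathcal V$. For $M$ of type II with limiting norm $\mu$, define $Z$, $B$ and $M^+$ by
$$Z+\lambda f'(Z)=a\bar Y+(1+\lambda\tau)M,\qquad B=\tau Z-f'(Z),$$
$$M^+=T(B)-\alpha\bar Y-\beta(B-u\bar Y).$$
By (5), $Z=\alpha\bar Y+\beta(B-u\bar Y)+M$. Hence
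$$T(B)-Z=M^+-M . \tag{17}$$

By Proposition 5(b), the empirical law of $(S,\bar Y,Z)$ converges to that of $(s,\bar y,z)$. We have $\mathbb E\zeta=0$ by symmetry. Gaussian integration by parts and the choice of $\tau$ give
$$\mathbb E\zeta g=b\,\mathbb E\frac{\tau-f''(z)}{1+\lambda f''(z)}=0 .$$
So $B$ has type I. Since $\bar y$ is independent of the differences $y^i-\bar y$, the matrix $B$ satisfies the hypotheses of Lemma 7. Thus $M^+$ again has type II and limiting norm $\mu$.

Take two inputs $M$ and $M'$. The difference $B-B'$ has type I and is asymptotically orthogonal to every $Y^i$. Proposition 5(c), extended by approximation using (8), gives
$$\lim k^{-1}\|(B-B')Y^{i\top}/n\|_F^2=\gamma(1+\nu)\lim\|B-B'\|^2 .$$
The map $\mathcal W$ is Lipschitz, $B$ is Lipschitz in $M$, and $|\beta|\le C\gamma$. Therefore
$$\lim\|M^+-M'^+\|\le C\sqrt\gamma\,\lim\|M-M'\|\le\tfrac12\lim\|M-M'\| .$$

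Start from any $M_0$ of type II with limiting norm $\mu$, and put $M_{p+1}=M_p^+$. Denote the associated matrices by $Z_p,B_p,W_p,T_p$. By (17), $\lim\|T_p-Z_p\|\le C2^{-p}$. The gradient of the original cost is
$$\nabla_i\mathcal L(W_p)=\bar D_p^i-D_p^i+\frac1{mn}\big[f'(T_p)-f'(Z_p)-\tau(T_p-Z_p)\big]Y^{i\top}.$$
Its Frobenius norm is w.h.p. at most $C2^{-p}\sqrt k$. Since $W_p\in\mathcal K$, Proposition 4 gives a signed permutation $P_p$ such that w.h.p.
$$k^{-1/2}\|P_p\hat W^i-W_p^i\|_F+\|P_p\tilde S-Z_p\|\le C2^{-p}. \tag{18}$$
The limits found for $Z_p$ and $W_p$ do not depend on $p$. Letting $p$ tend to infinity slowly with $n$ proves parts 1 and 2.

For part 3, append the new samples $(S',Y'^i)$ to $\xi$, and put $T'=m^{-1}\sum_iW_p^iY'^i$. As in Lemma 7, $T'$ is approximated by odd products of type I matrices, and its inner products have their Gaussian limits. In the Gaussian model the new samples are independent of $W$. So $T'-\alpha'\bar Y'$ has limiting norm $\mu'$ and is asymptotically orthogonal to $B_p$, the $Y^i$ and the $Y'^i$. It therefore has type II. Proposition 5(b), (8) and (18) give the claim.

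It remains to prove uniqueness. The argument above applies to every solution in the neighbourhood. The rows of an element of $\mathcal K$ are close to distinct axes, so by (18) the signed permutations attached to two solutions agree on all but $o(k)$ rows. The two solutions thus give the same law of $(\bar y,z)$.

The conditional median of $z$ given $\bar y$ is the inverse of $x\mapsto(x+\lambda f'(x))/a$, evaluated at $\bar y$. Since $\bar y$ has full support and $f'$ is bounded and nonzero, this function determines $a$ and $\lambda$. Equation (2) then determines $b$. ∎

## E Proofs of Sections 2.3 and 2.4

### E.1 Proof of Prop. 2

Put $\tilde W=W\hat\Sigma^{1/2}$ and $K=BY^\top\hat\Sigma^{-1/2}/n$. Up to a term that does not depend on $(W,\tau,u,v)$,
$$Q=-\log|\tilde W|+\tfrac\tau2\|\tilde W\|_F^2-\operatorname{tr}(K\tilde W^\top).$$
By von Neumann's trace inequality, the minimum is the sum of $\min_{w>0}(\tau w^2/2-xw-\log w)$ over the singular values $x$ of $K$.

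The matrix $K$ is $u\hat\Sigma^{1/2}$ plus an independent $k\times k$ matrix with i.i.d. $\mathcal N(0,v^2/n)$ entries. For a square matrix plus independent Gaussian noise, the symmetrized singular value law converges to the free convolution of the two symmetrized limits [23]. Here that convolution is $\varrho_{u,v}$. As $\|K\|_{op}$ is w.h.p. bounded, the minimum divided by $k$ converges to $\Psi$.

By the envelope theorem, the gradient of this normalized minimum in $(\tau,u,v)$ is
$$\big(\|T\|^2/2,\ -\langle T,Y\rangle,\ -\langle T,\Xi\rangle\big).$$
These gradients are w.h.p. uniformly Lipschitz on $\mathcal V$, so they converge to $\nabla\Psi$. The formulas follow from (4). ∎

### E.2 Proof of Prop. 3

First take $\ell=\lambda$. Theorem 1 gives $\hat\tau\to\tau$. By (18), $\hat B$ is approximated by $B_p$, up to a signed permutation of its rows.

Since $\nu>0$, (8) shows that the stacked sample covariance is well conditioned for small $\gamma_0$. Its inverse, and that of $\hat\Sigma^{11}$, can be approximated by polynomials in operator norm. By Proposition 5(c), the norms in (7) therefore have their Gaussian limits.

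In the Gaussian model, the residuals of $B$ after regression on all subjects and on subject 1 are independent of the respective regressors. This gives
$$\|\hat B(I-\Pi)\|^2\to(1-m\gamma)v^2,\qquad \|\hat B(I-\Pi_1)\|^2\to(1-\gamma)\Big(u^2\omega+v^2-\frac{u^2\omega^2}{1+\nu}\Big).$$
Equations (9) and (14) imply $u_0>0$. For $m\ge2$, the map $\nu\mapsto(1+\nu/m)/(1+\nu)$ has a negative derivative. So (7) can be inverted smoothly, and $(\hat u,\hat v,\hat\nu)\to(u,v,\nu)$.

Now let $\ell$ vary in $[0,\sqrt\gamma]$. W.h.p. the estimated parameters are $C$-Lipschitz in $\ell$ and stay near their base values. Couple Gaussian models with nearby noise levels by rescaling the same noise matrices. In (16), $\mathcal W-\mathcal W_0$ is $C$-Lipschitz in the parameters, while $U$ and its derivatives have norm $O(\sqrt\gamma)$. Thus $\beta$ is $C\sqrt\gamma$-Lipschitz in $(\tau,u,v,\nu)$.

The map $\ell\mapsto(1+\ell\hat\tau)\hat\beta$ is consequently $\frac12$-Lipschitz. Its value at the interior point $\lambda$ converges to $\lambda$. It therefore has w.h.p. a unique fixed point $\hat\lambda$, and $\hat\lambda\to\lambda$. The other estimates converge by continuity.

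Finally, part 1 of Theorem 1 shows that the empirical law of the entries of $(\tilde S+\hat\lambda f'(\tilde S))/\hat a-P^{-1}S$ converges to the law of $\bar y-s+(b/a)g$. This is $\mathcal N(0,\nu/m+b^2/a^2)$, which gives the stated coverage. ∎
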